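\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lev}{\operatorname{Lev}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sub}{\textnormal{\textsc{sub}}}
\newcommand{\Prox}{\textnormal{\textsc{prox}}}
\newcommand{\Joint}{\textnormal{\textsc{joint}}}

\title{Leveled Local Hyper-Flow Diffusion:\\ Optimal Rates with Strongly Local Work}
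\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholded Local Hyper-Flow Diffusion \citep{cdr} minimizes the Hyper-Flow Diffusion (HFD) objective on general submodular hypergraphs at rate $O(\log T/T)$. Its error and its work depend on a scanned volume that has no a priori bound, and thresholding adds a further error term. We introduce \textsc{Leveled Local HFD} (LL-HFD), which lowers all heights by a common amount until their support fits a volume budget. For seed mass $m$, every iteration evaluates only hyperedges that meet a set of volume at most $2m$, and there is no truncation error. With regularization $\sigma\le1$, the relative error after $T$ iterations is $O(1/(\sigma T))$ using subgradients, $O(1/(\sigma T^2))$ using HFD's hyperedge projections, and $O(\sigma^{-1}e^{-\Omega(\sqrt\sigma T)})$ using one local base-polytope projection per iteration. The constants are absolute. We prove matching lower bounds on the number of rounds of support-respecting methods for all three oracles. With a line search, the $1/T^2$ variant activates total volume $O(m\log T)$. To our knowledge, these are the first work bounds for HFD with general submodular cut-costs that are independent of the size of the hypergraph.
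\end{abstract}

\section{Introduction}
Hypergraphs record interactions among groups, and submodular cut-costs specify how expensive each way of splitting a group is \citep{lm}. In \emph{local clustering}, one looks for a set of small conductance near a few seeds, at a cost that should not grow with the rest of the input. On graphs, approximate PageRank achieves this \citep{acl}. On submodular hypergraphs, Hyper-Flow Diffusion (HFD) \citep{fly} provides a convex objective $F$ whose minimizer $x^\star$ has a Cheeger-type sweep cut. The support of $x^\star$ has volume at most the injected mass $m$.

Computing this sparse solution locally is a separate problem. \citet{fly} observed that their solver stays local in experiments and left a worst-case bound open. \citet{cdr} proposed TL-HFD, a subgradient method that scans a region $L_t$ around its current support. For injection coefficient $\delta$ and regularization $\sigma$, their Theorem~1, with the constants of their Proposition~1, gives
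\begin{equation}\label{eq:old}
F(\hat x)-F(x^\star)\le\frac{(\delta-1)^2(1/\sigma+2)^2(1+\log T)}{2\sigma T}\,\max_{t<T}\vol(L_t).
\end{equation}
The volume in \eqref{eq:old} is known only after the run. Restraining it by top-$k$ activation adds an error term that is not shown to vanish. They name the slow rate and the absence of a size-independent running time as limitations. We remove both. Our contributions are:

\begin{enumerate}
\item \textbf{A truncation that is compatible with momentum.} \emph{Leveling} enforces a volume budget and never increases $F$ (Lemma~\ref{lem:free}). If query points are leveled to volume $2m$ and iterates to volume $m$, acceleration loses only a factor two in the smoothness constant (Lemma~\ref{lem:two}).

\item \textbf{Faster rates with strongly local work.} Theorem~\ref{thm:main} replaces \eqref{eq:old} by rates $1/T$, $1/T^2$ and $e^{-\Omega(\sqrt\sigma T)}$, depending on the oracle. For example, relative error $\varepsilon$ costs $O(m/\sqrt{\sigma\varepsilon})$ hyperedge projections in total. A Cheeger-type sweep cut costs $O(m/\sqrt\sigma)$ of them (Corollary~\ref{cor:sweep}).

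\item \textbf{An unconditional activated-volume bound.} Theorem~\ref{thm:volume} bounds the volume ever activated by $\vol(S)+6m\ln T$, where $S$ is the seed set, while keeping the $1/T^2$ rate.

\item \textbf{Matching lower bounds.} The three iteration counts are optimal in a class of methods that contains TL-HFD and LL-HFD (Theorem~\ref{thm:lower}).
\end{enumerate}

\textbf{Related Work.} Appendix~\ref{app:related} discusses local acceleration on graphs, global hypergraph solvers, and the origins of the tools we use.

\section{Preliminaries}
\textbf{Submodular hypergraphs.}
Each hyperedge $e\in\E$ is a subset of the finite set $\V$. It has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. Symmetry is not required.

\textbf{Degrees, volume, and conductance.}
Let $d_v=\sum_{e\ni v}\vartheta_e>0$, $D=\operatorname{diag}(d)$ and $\vol(U)=\sum_{v\in U}d_v$. Put $\vol(\partial U)=\sum_e\vartheta_ew_e(U\cap e)$ and $\Phi(U)=\vol(\partial U)/\min\{\vol(U),\vol(\V\setminus U)\}$. We write $\|x\|_D^2=x^\top Dx$ and $\|p\|_{D^{-1}}^2=p^\top D^{-1}p$. If each $r_e$ is supported on $e$, then
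\begin{equation}\label{eq:cs}
\sum_e\vartheta_e\|x|_e\|_2^2=\|x\|_D^2,\qquad
\Big\|\sum_e\vartheta_er_e\Big\|_{D^{-1}}^2\le\sum_e\vartheta_e\|r_e\|_2^2,
\end{equation}
where the inequality is Cauchy--Schwarz at each vertex.

\textbf{Lov\'asz extensions.}
Let $B_e=\{\rho\in\R^e:\rho(U)\le w_e(U)\ \forall U\subseteq e,\ \rho(e)=0\}$, with vectors extended by zero outside $e$. The Lov\'asz extension is \citep{bach}
\begin{equation}\label{eq:lovasz}
f_e(x)=\max_{\rho\in B_e}\ip\rho x=\int_{\R}w_e(\{v\in e:x_v>h\})\,dh .
\end{equation}
Thus $f_e$ is nonnegative and invariant under adding constants. For every $\lambda\in\R$,
\begin{equation}\label{eq:split}
x=(x-\lambda)_++\min\{x,\lambda\},\qquad f_e(x)=f_e((x-\lambda)_+)+f_e(\min\{x,\lambda\}),
\end{equation}
with all operations coordinatewise. By \eqref{eq:split}, a maximizer $\rho$ for $x$ is also a maximizer for $(x-\lambda)_+$. The positive entries of any $\rho\in B_e$ sum to at most $1$ and the negative entries to at least $-1$. Hence
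\begin{equation}\label{eq:lip}
\|\rho\|_2^2\le2,\qquad \sum_e\vartheta_e\big(f_e(x)-f_e(y)\big)^2\le2\|x-y\|_D^2 .
\end{equation}

\textbf{HFD diffusion objective.}
Fix a nonempty seed set $S$, $\delta>1$ and $\sigma>0$. (For $\delta\le1$ the solution is zero.) Let $\Delta=\delta D\one_S$, $b=\Delta-d$, and
\[m:=\|\Delta\|_1=\delta\vol(S).\]
With $\nu(x)=\sum_e\vartheta_ef_e(x)^2$, the problem is
\[
\min_{x\ge0}F(x):=G(x)+Q(x),\qquad G(x)=\tfrac12\nu(x),\qquad Q(x)=\tfrac\sigma2\|x\|_D^2-\ip bx .
\]
Write $x^\star$ for the minimizer, $F^\star=F(x^\star)$ and $\nu^\star=\nu(x^\star)$. A small multiple of $\one_S$ shows $F^\star<0$. Since $c\mapsto F(cx^\star)$ is minimized at $c=1$, and since $F\ge Q$,
\begin{equation}\label{eq:opt}
2|F^\star|=\ip b{x^\star}=\nu^\star+\sigma\|x^\star\|_D^2,\qquad |F^\star|\le\frac{(\delta-1)^2\vol(S)}{2\sigma}.
\end{equation}
The \emph{relative error} of $x\ge0$ is $\err(x)=(F(x)-F^\star)/|F^\star|$.

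\textbf{Oracles.}
We consider three exact primitives.
\begin{itemize}
\item \Sub: given $e$ and $y$, return an arbitrary maximizer $\rho_e(y)$ in \eqref{eq:lovasz}. This is the primitive of TL-HFD.
\item \Prox: given $e$, $y$ and $\mu>0$, return the gradient of the Moreau envelope
\[g_e^\mu(y)=\min_{u\in\R^e}\Big\{\tfrac12f_e(u)^2+\tfrac1{2\mu}\|y|_e-u\|_2^2\Big\}.\]
By \eqref{eq:dual} below, this is the per-hyperedge cone projection in the solver of \citet{fly}. For unit cut-costs it takes $O(|e|\log|e|)$ time \citep{lhm}.
\item \Joint: given $y$, project a vector in the norm $\|\cdot\|_{D^{-1}}$ onto $P(y)=\sum_e\vartheta_ef_e(y)B_e$. This is the base polytope of the submodular function $\sum_e\vartheta_ef_e(y)w_e$, which involves only hyperedges meeting $\supp(y)$. If these cover $n$ vertices, the projection takes $O(n)$ submodular minimizations on at most $n$ elements \citep{fujishige,bach}.
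\end{itemize}

\section{Leveled Local Hyper-Flow Diffusion (LL-HFD)}
\textbf{Nonsmoothness and smoothing.}
For $\mu>0$ define $G_\mu=(1+2\mu)\sum_e\vartheta_eg_e^\mu$. A hyperedge on which $y$ vanishes contributes nothing to $\nabla G_\mu(y)$.

\begin{lemma}[Multiplicative smoothing]\label{lem:smooth}
The function $G_\mu$ is convex and has the following properties.
\begin{enumerate}
\item[(i)] $G\le G_\mu\le(1+2\mu)G$, and $G_\mu(x)$ is nondecreasing in $\mu$.
\item[(ii)] $\|\nabla G_\mu(x)-\nabla G_\mu(y)\|_{D^{-1}}\le(2+1/\mu)\|x-y\|_D$.
\item[(iii)] $G_\mu((x-\lambda)_+)\le G_\mu(x)$ for all $x\in\R^\V$ and $\lambda\in\R$.
\item[(iv)] If $y\ge0$ and $p=\nabla G_\mu(y)$, then $\ip p\one=0$, and $p_v\le0$ whenever $y_v=0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\textbf{Leveling.}
For $y\ge0$ and a budget $K>0$, let
\[
\lambda_K(y)=\min\{\lambda\ge0:\vol(\{y>\lambda\})\le K\},\qquad \Lev_K(y)=(y-\lambda_K(y))_+ .
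\]
The support of $\Lev_K(y)$ has volume at most $K$. If $\lambda_K(y)>0$, then $\vol(\{y\ge\lambda_K(y)\})>K$.

\begin{lemma}[Leveling is a descent step]\label{lem:free}
If $K\ge m$, replacing $y\ge0$ by $\Lev_K(y)$ increases none of $f_e$, $G$, $G_\mu$ and $Q$.
\end{lemma}
\begin{proof}
For the first three, use \eqref{eq:split} and Lemma~\ref{lem:smooth}(iii). The quadratic part of $Q$ does not increase. With $\lambda=\lambda_K(y)$, the linear part decreases by
\[
\ip{d-\Delta}{\min\{y,\lambda\}}=\int_0^\lambda\big(\vol(\{y>h\})-\Delta(\{y>h\})\big)\,dh\ge\lambda(K-m)\ge0.\qedhere
\]
\end{proof}

\textbf{Leveling under momentum.}
Descent alone does not suffice for acceleration. An accelerated step moves from an extrapolated point $y$ to a point $\tilde x$, and its analysis can absorb only an error of order $\|\tilde x-y\|_D^2$. Leveling may move $y$ by much more than that. The next lemma is the central step of the paper. It shows that leveling \emph{both} points, with different budgets, keeps the error at the right order.

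\begin{lemma}[Two budgets]\label{lem:two}
Let $y,\tilde x\ge0$, $\bar y=\Lev_{2m}(y)$, $x=\Lev_m(\tilde x)$, and $\lambda=\min\{\lambda_{2m}(y),\lambda_m(\tilde x)\}$. Define
\[
u_v=\begin{cases}\tilde x_v-\lambda,&\bar y_v>0,\\(\tilde x_v-\lambda)_+,&\bar y_v=0.\end{cases}
\]
Then $x=(u-c)_+$ for some $c\ge0$, and $\|u-\bar y\|_D^2\le2\|\tilde x-y\|_D^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:two}.\end{proof}

\textbf{The algorithm.}
LL-HFD stores a weighted sum $R$ of past inflows and reads heights from it. Given weights $a_t$ and regularizers $\gamma_t$, set $A_t=\sum_{s=1}^ta_s$, $\tau_t=a_t/A_t$, $\kappa_t=\sigma A_t+\gamma_t$, and
\[
Z_t(R)=\kappa_t^{-1}D^{-1}(R+A_tb)_+=\arg\min_{x\ge0}\Big\{A_tQ(x)+\tfrac{\gamma_t}2\|x\|_D^2-\ip Rx\Big\}.
\]
The parameters depend on the oracle:
\begin{center}
\begin{tabular}{llll}
\toprule
Oracle&$A_t$ for $t\ge1$&$\gamma_t$ for $t\ge0$&Smoothing\\
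\midrule
\Sub&$t(t+1)/2$&$4t$&none\\
\Prox&$t(t+1)(t+2)$&$(36+2\sigma)(t+1)$&$\mu_t=18/(\sigma t(t+1))$\\
\Joint&$(1+\sqrt\sigma/2)^{t-1}$&$4$&none\\
\bottomrule
\end{tabular}
\end{center}

\begin{algorithm}[H]
\caption{Leveled Local Hyper-Flow Diffusion (LL-HFD)}\label{alg}
\begin{algorithmic}[1]
\State $x^{(0)},z^{(0)},R^{(0)}\gets0$
\For{$t=1,\dots,T$}
\If{the oracle is \Sub}
\State $y^{(t)}\gets Z_t(R^{(t-1)})$;\quad $x^{(t)}\gets\Lev_m(y^{(t)})$
\State $p^{(t)}\gets\sum_e\vartheta_ef_e(x^{(t)})\rho_e(y^{(t)})$;\quad $R^{(t)}\gets R^{(t-1)}-a_tp^{(t)}$
\Else
\State $y^{(t)}\gets(1-\tau_t)x^{(t-1)}+\tau_tz^{(t-1)}$;\quad $\bar y^{(t)}\gets\Lev_{2m}(y^{(t)})$
\State \Prox: $p^{(t)}\gets\nabla G_{\mu_t}(\bar y^{(t)})$
\State \Joint: $p^{(t)}\gets\arg\min\{\|R^{(t-1)}+A_tb-a_tp\|_{D^{-1}}:p\in P(\bar y^{(t)})\}$
\State $R^{(t)}\gets R^{(t-1)}-a_tp^{(t)}$;\quad $z^{(t)}\gets Z_t(R^{(t)})$
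\State $\tilde x^{(t)}\gets(1-\tau_t)x^{(t-1)}+\tau_tz^{(t)}$;\quad $x^{(t)}\gets\Lev_m(\tilde x^{(t)})$
\EndIf
\EndFor
\State \Return $\hat x$: the iterate $x^{(t)}$ of least $F$ for \Sub, and $x^{(T)}$ otherwise
\end{algorithmic}
\end{algorithm}

The vectors $y^{(t)}$, $z^{(t)}$ and $\tilde x^{(t)}$ may have large support. They are represented implicitly and never written out.

\begin{theorem}[Rates and locality of LL-HFD]\label{thm:main}
For every submodular hypergraph, $\sigma>0$ and $T\ge1$, the output of Algorithm~\ref{alg} satisfies $\vol(\supp\hat x)\le m$ and
\[
\err(\hat x)\le
\begin{cases}
\dfrac{16}{\sigma(T+1)}&\text{with \Sub},\\[2ex]
\dfrac{108+2\sigma}{\sigma\,T(T+2)}&\text{with \Prox},\\[2ex]
\dfrac4\sigma\Big(1+\dfrac{\sqrt\sigma}2\Big)^{1-T}&\text{with \Joint}.
\end{cases}
\]
Each iteration evaluates only hyperedges meeting a set of volume at most $2m$.

Suppose the weights are scaled so that $\vartheta_e\ge1$, and let $r$ bound the sizes of the hyperedges evaluated. Given access to degrees and incidence lists, an iteration takes at most $2m$ calls to \Sub{} or \Prox, or one call to \Joint{} on at most $2m$ hyperedges, and $O(mr\log(2mrT))$ further arithmetic operations.
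\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\textbf{Interpretation.}
For $\sigma\le1$ and $\varepsilon\le1/2$, relative error $\varepsilon$ is reached with any one of
\[
O\Big(\frac m{\sigma\varepsilon}\Big)\ \Sub\text{ calls},\qquad
O\Big(\frac m{\sqrt{\sigma\varepsilon}}\Big)\ \Prox\text{ calls},\qquad
O\Big(\frac1{\sqrt\sigma}\log\frac1{\sigma\varepsilon}\Big)\ \Joint\text{ calls}.
\]
Given only value oracles for the $w_e$, the last option takes $\operatorname{poly}(m,r)\,\sigma^{-1/2}\log(1/(\sigma\varepsilon))$ operations and evaluations.

\begin{remark}[Comparison with TL-HFD]
By \eqref{eq:opt}, the additive error with \Sub{} is at most $8(\delta-1)^2\vol(S)/(\sigma^2T)$. With the same oracle, \eqref{eq:old} is at least $(1+\log T)\max_t\vol(L_t)/(16\sigma\vol(S))$ times this quantity. For $\sigma\le1$, \Prox{} gains a further factor of order $T$.
\end{remark}

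\subsection{Sweep-Cut Guarantees}
Constant relative error is enough for clustering. The following conditions are implied by Assumptions~1--3 of \citet{cdr}.

\begin{assumption}\label{ass}
A nonempty target $C$ satisfies $\vol(C)\le\vol(\V\setminus C)$, $\vol(S\cap C)\ge\alpha\vol(C)$ and $\vol(S\cap C)\ge\beta\vol(S)$, with $\alpha,\beta\in(0,1]$. Moreover $\delta=3/\alpha$ and $\sigma\le\Phi(C)$.
\end{assumption}

\begin{corollary}[Early stopping at a fixed time]\label{cor:sweep}
Under Assumption~\ref{ass}, run $T=\lceil15/\sqrt\sigma\rceil$ iterations with \Prox. Some nonempty set $S_h=\{\hat x>h\}$ with $h>0$ satisfies
\[
\vol(S_h)\le m\le\frac{3\vol(C)}{\alpha\beta},\qquad \frac{\vol(\partial S_h)}{\vol(S_h)}\le6\sqrt{\frac{\Phi(C)}{\alpha\beta}} .
\]
The last ratio equals $\Phi(S_h)$ when $\vol(S_h)\le\vol(\V)/2$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:sweep}.\end{proof}

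The rounding is a standard Cheeger sweep, and what we claim here is the work bound. For $\vartheta_e\ge1$, constant $\alpha,\beta$ and $\sigma=\Theta(\Phi(C))$, it is $O(\vol(C)/\sqrt{\Phi(C)})$ hyperedge projections.

\textbf{Bound on cumulative activated volume.}
Theorem~\ref{thm:main} allows the working region to move between iterations. We now limit this movement in the \Prox{} variant. Let $M_t=S\cup\bigcup_{s\le t}\supp(z^{(s)})$ be the activated set, and define the flow into unactivated vertices at level $\lambda\ge0$ by
\[
q_t(\lambda)=-\sum_{v\notin M_{t-1}}\big[\nabla G_{\mu_t}\big((y^{(t)}-\lambda)_+\big)\big]_v .
\]
\emph{Capped LL-HFD} performs iteration $t$ as before if $q_t(\lambda_{2m}(y^{(t)}))\le2m$. Otherwise it finds by bisection a level $\lambda>\lambda_{2m}(y^{(t)})$ with $m\le q_t(\lambda)\le2m$, and replaces the two leveling steps by
\begin{equation}\label{eq:cap}
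\bar y^{(t)}=(y^{(t)}-\lambda)_+,\qquad x^{(t)}=\Lev_m\big((\tilde x^{(t)}-\lambda\one_{M_{t-1}})_+\big).
\end{equation}

\begin{theorem}[Explored volume]\label{thm:volume}
Let $\sigma\le1$. Capped LL-HFD satisfies the \Prox{} error bound and the two volume bounds of Theorem~\ref{thm:main}. Each iteration evaluates $\nabla G_{\mu_t}$ at $O(\log(2\delta T/\sigma))$ points. All iterates and query points are supported in $M_T$, and
\[\vol(M_T)\le\vol(S)+6m\ln T .\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:volume}.\end{proof}

Theorem~3 of \citet{cdr} bounds the activated volume of TL-HFD in terms of the subgradient norms and activation margins that occur during the run. The bound above is known in advance.

\section{Lower Bounds}
\begin{definition}
A method is \emph{support-respecting} if it proceeds in rounds as follows. Initially $U_0=S$. In round $t$ it makes any number of oracle calls at points $y\ge0$ supported in $U_{t-1}$. The set $U_t$ is the union of $U_{t-1}$ and the supports of the answers. The output after $T$ rounds is nonnegative and supported in $U_T$.
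\end{definition}

TL-HFD and all variants of LL-HFD are support-respecting, with one round per iteration. The definition imposes no volume budget.

\begin{theorem}[Optimality of the rates]\label{thm:lower}
Let $0<\sigma\le1/8$, $T\ge1$ and $n=T+1$. For each oracle there is an instance (with a tie-breaking rule, for \Sub) on which the output $x$ of every $T$-round support-respecting method satisfies
\[
\err(x)\ge
\begin{cases}
(9+8\sigma n)^{-1}&\text{with \Sub},\\
(1+384\sigma n^2)^{-1}&\text{with \Prox},\\
\sqrt{\sigma/3}\;e^{-\sqrt{8\sigma}\,n}&\text{with \Joint}.
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $\varepsilon$ below an absolute constant, the iteration counts of Theorem~\ref{thm:main} are therefore optimal in this class up to constant factors. For \Joint{} this statement requires $\varepsilon\le\sigma$.

\textbf{Conclusion.}
On every submodular hypergraph, HFD can be solved at the optimal support-respecting rate of each of three oracles while every iteration works on volume at most twice the seed mass.

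\textbf{Limitations.}
We assume exact oracles and real arithmetic, and we report no experiments. The lower bounds count rounds of support-respecting methods, and do not bound the total work of arbitrary algorithms. Theorem~\ref{thm:volume} is proved only for \Prox. Our bounds scale with $m$, which can exceed $\vol(\supp x^\star)$, and they concern a new algorithm. The question of \citet{fly} about their own alternating-minimization solver is not settled here.

\appendix
\section{Related Work}\label{app:related}
\paragraph{Local hypergraph diffusions.}
The objective and the bound $\vol(\supp x^\star)\le m$ are due to \citet{fly}. The closest work is \citet{cdr}, which proposed keeping every iteration on this objective local. The strongly local method of \citet{liu} solves a different objective, obtained by reducing cardinality-based cut-costs to a directed graph.

\paragraph{Local acceleration on graphs.}
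On graphs, HFD is a rescaling of $\ell_1$-regularized PageRank. \citet{fm} showed that ordinary momentum can activate expensive vertices outside the optimal support. \citet{cwy} and \citet{zhou} obtained work $\widetilde O(m/\sqrt\sigma)$ in our notation. Zhou's deterministic method uses a mass cap and a sparse threshold data structure, which are related in purpose to our flow cap and implicit heights. \citet{lxyz} compute approximate PageRank in almost-linear local work, assuming idealized linear solves. These results use the nonpositive off-diagonal entries of the graph Laplacian. That sign pattern fails for general cut-costs: the square of $\frac12(|x_1-x_2|+|x_3-x_4|)$ has positive mixed derivatives on an open set. We claim no improvement for graphs.

\paragraph{Global hypergraph solvers.}
The solvers of \citet{lhm}, \citet{acdot} and \citet{yoshida} process the whole input. \citet{acdot} compute resolvents to relative error $\varepsilon$ in $O(1/((\sigma+\lambda_G)\varepsilon^2))$ subgradient iterations, where $\lambda_G$ is the spectral gap. Our \Sub{} variant shares two ideas with their method: the linear term is applied before the query, and subgradient norms are bounded by the energy.

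\paragraph{Optimization tools.}
Without leveling, Algorithm~\ref{alg} is dual averaging \citep{n09} or its accelerated and smoothed form \citep{n05,tseng}, and the potential arguments below follow those works. Relaxing a sparsity budget to control a thresholding error is familiar from iterative hard thresholding \citep{jtk}. The lower bounds adapt the chain constructions of \citet{n04} and the zero-respecting model of \citet{cdhs} to HFD instances.

\section{Theoretical Proofs}
\subsection{Proof of Lemma~\ref{lem:smooth}: Multiplicative smoothing}\label{app:smooth}
We use the standard facts that a Moreau envelope is convex and that its gradient is $1/\mu$-Lipschitz and equals $(y|_e-u)/\mu$, where $u$ is the unique minimizer. With \eqref{eq:cs}, they give convexity and (ii).

Since $f_e\ge0$, we have $\frac12f_e(u)^2=\max\{\ip ru-\phi^2/2:\phi\ge0,\ r\in\phi B_e\}$, a concave maximization over a closed convex cone. Taking the Moreau envelope adds $\frac\mu2\|r\|_2^2$ to the conjugate. Therefore
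\begin{equation}\label{eq:dual}
g_e^\mu(y)=\max_{\phi\ge0,\ r\in\phi B_e}\Big\{\ip ry-\frac{\phi^2}2-\frac\mu2\|r\|_2^2\Big\}
=\max_{\rho\in B_e}\frac{\ip\rho y_+^2}{2(1+\mu\|\rho\|_2^2)},
\end{equation}
and the maximizing $r$ is the gradient. As $\|\rho\|_2^2\le2$, the ratio $(1+2\mu)/(1+\mu\|\rho\|_2^2)$ lies in $[1,1+2\mu]$ and is nondecreasing in $\mu$. This proves (i).

For (iii), let $u$ be the minimizer for $x$, and use $(u-\lambda)_+$ as a candidate for $(x-\lambda)_+$. The value of $f_e$ does not increase, by \eqref{eq:split}, and neither does the distance.

For (iv), invariance under adding constants gives $\ip p\one=0$. If $y\ge0$, then $u_+$ is at least as good as the minimizer $u$, so $u\ge0$ by uniqueness. Hence $(y_v-u_v)/\mu\le0$ when $y_v=0$. \qed

\subsection{Proof of Lemma~\ref{lem:two}: Two budgets}\label{app:two}
We have $u_+=(\tilde x-\lambda)_+$, so the first claim holds with $c=\lambda_m(\tilde x)-\lambda$. Put $h=\tilde x-y$, $\lambda'=\lambda_{2m}(y)$ and $\theta=\lambda'-\lambda\ge0$.

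Suppose $\theta=0$. If $\bar y_v>0$, then $u_v-\bar y_v=h_v$. Otherwise $y_v\le\lambda$, so $0\le u_v\le|h_v|$. Thus $\|u-\bar y\|_D\le\|h\|_D$.

Suppose $\theta>0$. Then $\lambda=\lambda_m(\tilde x)$ and $\lambda'>0$. The sets
\[W=\{\tilde x>\lambda\},\qquad N=\{y\ge\lambda'\}\setminus W\]
satisfy $\vol(W)\le m$ and $\vol(N)>2m-m=m$. There are three kinds of coordinates.
\begin{itemize}
\item On $W$, $|u_v-\bar y_v|=|(\tilde x_v-\lambda)_+-(y_v-\lambda')_+|\le|h_v|+\theta$.
\item On $N$, $h_v\le-\theta$. The difference $u_v-\bar y_v$ equals $h_v+\theta$ if $y_v>\lambda'$, and $0$ if $y_v=\lambda'$. In both cases its square is at most $(|h_v|-\theta)^2\le h_v^2-\theta^2$.
\item Elsewhere, $u_v=\bar y_v=0$.
\end{itemize}
Let $h_W$ and $h_N$ be the $D$-norms of $h$ restricted to $W$ and to $N$. The second item gives $\theta\sqrt m\le h_N$. Hence
\[
\|u-\bar y\|_D^2\le(h_W+\theta\sqrt m)^2+h_N^2-\theta^2m
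=h_W^2+h_N^2+2h_W\theta\sqrt m\le(h_W+h_N)^2\le2\|h\|_D^2 .
\]
\qed

\subsection{Proof of Theorem~\ref{thm:main}: Rates and locality}\label{app:main}
\paragraph{Step 1: the rate with \Sub.}
Here $a_t=t$. Let
\[\Psi_t(x)=\sum_{s\le t}a_s\ip{p^{(s)}}x+A_tQ(x)+\tfrac{\gamma_t}2\|x\|_D^2,\qquad\Psi_0=0.\]
Put $\nu_t=\nu(x^{(t)})$ and $\eta_t=a_t/\kappa_t$. Then $\eta_t\le1/4$ and $a_t\eta_t\le2/\sigma$. The point $y^{(t)}$ minimizes the $\kappa_t$-strongly convex function $\Psi_t-a_t\ip{p^{(t)}}\cdot$ over the orthant. So for all $x\ge0$,
\begin{align*}
\Psi_t(x)&\ge\Psi_t(y^{(t)})+a_t\ip{p^{(t)}}{x-y^{(t)}}+\tfrac{\kappa_t}2\|x-y^{(t)}\|_D^2\\
&\ge\min_{x'\ge0}\Psi_{t-1}(x')+a_t\Big(\ip{p^{(t)}}{y^{(t)}}+Q(y^{(t)})-\tfrac{\eta_t}2\|p^{(t)}\|_{D^{-1}}^2\Big).
\end{align*}
Lemma~\ref{lem:free} gives $Q(y^{(t)})\ge Q(x^{(t)})$ and $\ip{p^{(t)}}{y^{(t)}}=\sum_e\vartheta_ef_e(x^{(t)})f_e(y^{(t)})\ge\nu_t$. By \eqref{eq:cs} and \eqref{eq:lip}, $\|p^{(t)}\|_{D^{-1}}^2\le2\nu_t$. By \eqref{eq:lovasz} and Cauchy--Schwarz, $\ip{p^{(t)}}{x^\star}\le\sqrt{\nu_t\nu^\star}$. Telescoping and evaluating $\Psi_T$ at $x^\star$ yields
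\[
\sum_{t\le T}a_t\Big((1-\eta_t)\nu_t-\sqrt{\nu_t\nu^\star}+Q(x^{(t)})-Q(x^\star)\Big)\le2T\|x^\star\|_D^2 .
\]
For $0\le\eta\le1/4$, completing the square gives
\[(\tfrac12-\eta)\nu_t-\sqrt{\nu_t\nu^\star}\ge-\frac{\nu^\star}{2(1-2\eta)}\ge-\frac{\nu^\star}2-2\eta\nu^\star.\]
Therefore, by \eqref{eq:opt},
\[\sum_{t\le T}a_t\big(F(x^{(t)})-F^\star\big)\le2T\|x^\star\|_D^2+\frac{4T\nu^\star}\sigma\le\frac{8T|F^\star|}\sigma .\]
Dividing by $A_T=T(T+1)/2$ proves the first bound.

\paragraph{Step 2: a one-step inequality for \Prox{} and \Joint.}
For \Prox, let $G^t=G_{\mu_t}$ and $\Lambda_t=2+1/\mu_t$. For \Joint, let $G^t=G$, $\Lambda_t=2$ and $\mu_t=0$. Set $G^0=G^1$. In both cases $G\le G^t\le G^{t-1}$ and $G^t\le(1+2\mu_t)G$. We claim that there is an affine function $\ell_t\le G^t$ with slope $p^{(t)}$ such that
\begin{equation}\label{eq:step}
(G^t+Q)(x^{(t)})\le(1-\tau_t)G^t(x^{(t-1)})+\tau_t\ell_t(z^{(t)})+Q(\tilde x^{(t)})+\Lambda_t\|\tilde x^{(t)}-y^{(t)}\|_D^2 .
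\end{equation}
Drop the superscript $(t)$, and take $u$ and $\lambda$ from Lemma~\ref{lem:two}. Lemma~\ref{lem:free} gives $Q(x)\le Q(\tilde x)$, so it remains to bound $G^t(x)$.

\emph{The case \Prox.} Let $\ell_t$ be the tangent of $G^t$ at $\bar y$. The vector $u-(\tilde x-\lambda\one)$ is nonnegative and vanishes on $\supp\bar y$. By Lemma~\ref{lem:smooth}(iv), $\ip pu\le\ip p{\tilde x-\lambda\one}=\ip p{\tilde x}$. Lemmas~\ref{lem:smooth}(ii),(iii) and~\ref{lem:two} now give
\[
G^t(x)\le G^t(u)\le\ell_t(u)+\tfrac{\Lambda_t}2\|u-\bar y\|_D^2\le\ell_t(\tilde x)+\Lambda_t\|\tilde x-y\|_D^2 .
\]
Since $\ell_t(\tilde x)\le(1-\tau_t)G^t(x^{(t-1)})+\tau_t\ell_t(z)$, inequality \eqref{eq:step} follows.

\emph{The case \Joint.} Put $\phi_e=f_e(\bar y)$ and, for $\xi\in\R^\V$,
\[
N(\xi)=\sum_e\vartheta_e\phi_ef_e(\xi)-G(\bar y),\qquad\ell_t(\xi)=\ip p\xi-G(\bar y).
\]
The function $N$ is convex, and $\ell_t\le N$ because $p\in P(\bar y)$. By \eqref{eq:lip},
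\[0\le G(\xi)-N(\xi)=\tfrac12\sum_e\vartheta_e(f_e(\xi)-\phi_e)^2\le\|\xi-\bar y\|_D^2.\]
The optimality condition of the projection says that $p$ maximizes $\ip\cdot\zeta$ over $P(\bar y)$, where $\zeta=D^{-1}(R^{(t)}+A_tb)$. By \eqref{eq:split}, it also maximizes $\ip\cdot{\zeta_+}$. Since $z=\zeta_+/\kappa_t$, we get $\ell_t(z)=N(z)$.

Next, $G(x)\le G(u_+)$ and $N(u_+)\le N(\tilde x)$ by \eqref{eq:split}. Also $\|u_+-\bar y\|_D\le\|u-\bar y\|_D$ because $\bar y\ge0$. Hence
\[G(x)\le N(u_+)+\|u_+-\bar y\|_D^2\le N(\tilde x)+2\|\tilde x-y\|_D^2 .\]
Convexity gives $N(\tilde x)\le(1-\tau_t)G(x^{(t-1)})+\tau_t\ell_t(z)$, which proves \eqref{eq:step}.

\paragraph{Step 3: from \eqref{eq:step} to the rates.}
First we check that
\begin{equation}\label{eq:param}
2\Lambda_ta_t^2/A_t\le\kappa_{t-1}.
\end{equation}
For \Prox, $a_t=3t(t+1)$. Using $t(t+1)/(t+2)=t-1+2/(t+2)\le t$, the left side is
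\[\big(36+\sigma t(t+1)\big)\frac{t(t+1)}{t+2}\le36t+\sigma(t-1)t(t+1)+2\sigma t=\kappa_{t-1}.\]
For \Joint, both sides equal $4$ at $t=1$. For $t\ge2$ we have $a_t=\sqrt\sigma A_{t-1}/2$, so the left side is at most $\sigma A_{t-1}$.

Define $\psi_t(x)=\sum_{s\le t}a_s\ell_s(x)+A_tQ(x)+\frac{\gamma_t}2\|x\|_D^2$. It is $\kappa_t$-strongly convex, and its minimizer over the orthant is $z^{(t)}$. We show by induction that
\begin{equation}\label{eq:inv}
\psi_t(z^{(t)})\ge A_t(G^t+Q)(x^{(t)}).
\end{equation}
Both sides vanish at $t=0$. For $t\ge1$, strong convexity and $\gamma_t\ge\gamma_{t-1}$ give
\[
\psi_t(z^{(t)})\ge\psi_{t-1}(z^{(t-1)})+\tfrac{\kappa_{t-1}}2\|z^{(t)}-z^{(t-1)}\|_D^2+a_t(\ell_t+Q)(z^{(t)}).
\]
The first term is at least $A_{t-1}(G^t+Q)(x^{(t-1)})$. Since $\tilde x^{(t)}-y^{(t)}=\tau_t(z^{(t)}-z^{(t-1)})$, the second is at least $A_t\Lambda_t\|\tilde x^{(t)}-y^{(t)}\|_D^2$ by \eqref{eq:param}. By convexity of $Q$, the sum is at least $A_t$ times the right side of \eqref{eq:step}. This proves \eqref{eq:inv}.

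We have $\ell_s(x^\star)\le G(x^\star)+\mu_s\nu^\star$. Evaluating $\psi_t$ at $x^\star$ and using \eqref{eq:inv} therefore gives
\begin{equation}\label{eq:final}
A_t\big(F(x^{(t)})-F^\star\big)+\tfrac{\kappa_t}2\|z^{(t)}-x^\star\|_D^2\le\nu^\star\sum_{s\le t}a_s\mu_s+\tfrac{\gamma_t}2\|x^\star\|_D^2 .
\end{equation}
For \Prox, $a_s\mu_s=54/\sigma$, so by \eqref{eq:opt} the right side is at most $(t+1)(108+2\sigma)|F^\star|/\sigma$. For \Joint, it is $2\|x^\star\|_D^2\le4|F^\star|/\sigma$. Taking $t=T$ and dividing by $A_T$ proves the other two bounds.

\paragraph{Step 4: locality and implementation.}
By construction, $\vol(\supp x^{(t)})\le m$ and $\vol(\supp\bar y^{(t)})\le2m$. Only hyperedges meeting $\supp x^{(t)}$ (for \Sub) or $\supp\bar y^{(t)}$ (otherwise) contribute to $p^{(t)}$. If $\vartheta_e\ge1$, there are at most $2m$ of them, and at most $2mr$ entries of $R$ change. For \Sub, \eqref{eq:split} gives $f_e(x^{(t)})=\ip{\rho_e(y^{(t)})}{x^{(t)}}$, so the same calls also evaluate $F(x^{(t)})$.

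Store the touched entries of $R$ in a dictionary. Keep the touched non-seed vertices in a balanced search tree with keys $R_v/d_v$. Each structure has $O(mrT)$ entries. A single coordinate of $y^{(t)}$, $z^{(t)}$ or $\tilde x^{(t)}$ is computed by lookup, and untouched non-seed vertices have height zero.

Outside $S\cup\supp x^{(t-1)}$, which has at most $2m$ vertices, every vector to be leveled is one nondecreasing function of the key. To level with budget $K\le2m$, read the vertices of $S\cup\supp x^{(t-1)}$ and the $\lfloor K\rfloor+1$ other vertices of largest key (or all of them, if there are fewer). If an unread vertex is higher than $\lambda\ge0$, then so are these $\lfloor K\rfloor+1$ vertices, whose volume already exceeds $K$. Thus the $O(m)$ values read determine $\lambda_K$ and the leveled vector. The cost per iteration is $O(mr\log(2mrT))$. \qed

\subsection{Proof of Corollary~\ref{cor:sweep}: Early stopping}\label{app:sweep}
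Write $x=\hat x$. Since $\sigma\le\Phi(C)\le1$, Theorem~\ref{thm:main} gives $\err(x)\le110/225<1/2$. Thus $x\ne0$ and
\[
\delta\sqrt{\vol(S)}\,\|x\|_D\ge\ip bx\ge\tfrac12|F^\star|+\tfrac12\nu(x)\ge\sqrt{|F^\star|\nu(x)}.
\]
By \eqref{eq:lovasz}, Cauchy--Schwarz and \eqref{eq:cs},
\[
\int_0^\infty2h\vol(\partial S_h)\,dh\le2\sum_e\vartheta_ef_e(x)\max_{v\in e}x_v\le2\sqrt{\nu(x)}\,\|x\|_D .
\]
Also $\int_0^\infty2h\vol(S_h)\,dh=\|x\|_D^2$. So some nonempty $S_h$ has $\vol(\partial S_h)/\vol(S_h)\le2\delta\sqrt{\vol(S)/|F^\star|}$.

Assumption~\ref{ass} gives $\ip b{\one_C}=\delta\vol(S\cap C)-\vol(C)\ge\frac23\delta\vol(S\cap C)$. Since $w_e\le1$, it also gives $\nu(\one_C)+\sigma\vol(C)\le2\Phi(C)\vol(C)$. Minimizing $F$ over multiples of $\one_C$,
\[
|F^\star|\ge\frac{\ip b{\one_C}^2}{4\Phi(C)\vol(C)}\ge\frac{\delta^2\alpha\beta\vol(S)}{9\Phi(C)} .
\]
This proves the bound on the ratio. Finally, $S_h\subseteq\supp x$ and $\vol(S)\le\vol(C)/\beta$. \qed

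\subsection{Proof of Theorem~\ref{thm:lower}: Optimality of the rates}\label{app:lower}
In each instance we show that $v_n\notin U_T$, so that $x_{v_n}=0$. The first two cases use the following observation. If $F(x)\ge-E_0$ and $F^\star\le-E_0-\Gamma$, with $E_0,\Gamma>0$, then
\begin{equation}\label{eq:ratio}
\err(x)\ge1-E_0/|F^\star|\ge(1+E_0/\Gamma)^{-1}.
\end{equation}

\paragraph{The oracle \Sub.}
Take a single hyperedge $e=\{s,v_1,\dots,v_n\}$ of weight $1$ with unit cut-cost, so that $f_e(y)=\max y-\min y$. Let $S=\{s\}$ and $\delta=1+2n(1+\sigma)$. The oracle returns the indicator of the first maximizer of $y$ minus that of the first minimizer, in the listed order. By induction, $U_t\subseteq\{s,v_1,\dots,v_t\}$. When $x_{v_n}=0$,
\[F(x)\ge\tfrac{1+\sigma}2x_s^2-(\delta-1)x_s\ge-E_0,\qquad E_0=2(1+\sigma)n^2.\]
Now give $s$ height $2n$ and every $v_i$ height $c=n/(1+\sigma n)$. The objective is $-E_0-nc+(1+\sigma n)c^2/2$. So we may take $\Gamma=n^2/(2(1+\sigma n))$, and $E_0/\Gamma\le8(1+\sigma n)$. Apply \eqref{eq:ratio}.

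\paragraph{The oracle \Prox.}
The vertices are $s,g,g',v_0,\dots,v_n$. There is an ordinary edge $\{g,g'\}$ of weight $4n^2$. For $1\le i\le n$ there is a hyperedge $e_i=\{s,g,v_{i-1},v_i\}$ of weight $1$ with
\[f_{e_i}(y)=\tfrac14|y_s-y_g|+\tfrac34|y_{v_{i-1}}-y_{v_i}|.\]
Its cut-cost is a convex combination of two graph cut functions, so it is admissible. Put $\phi=16n$, $S=\{s,v_0\}$ and $\delta=1+\phi(1+16\sigma)/4$. Then $\phi/4\le\delta-1\le3\phi/4$.

Suppose $y_{v_{i-1}}=y_{v_i}=0$. Then the minimizer defining $g_{e_i}^\mu(y)$ vanishes at both vertices, since setting these two coordinates to zero increases neither term. So the oracle's answer vanishes there too. By induction, $v_i\notin U_t$ for $i>t$.

Let $x\ge0$ with $x_{v_n}=0$. Using $\frac12f^2\ge\phi f-\frac12\phi^2$ and telescoping along the $v_i$,
\begin{align*}
G(x)&\ge\tfrac{n\phi}4(x_s-x_g)+\tfrac{3\phi}4x_{v_0}-\tfrac{n\phi^2}2,\\
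Q(x)&\ge\tfrac{n\sigma}2x_s^2-n(\delta-1)x_s-(\delta-1)x_{v_0}+4n^2x_g .
\end{align*}
In the sum, the coefficients of $x_g$ and $x_{v_0}$ are nonnegative. Hence
\[F(x)\ge n\big(\tfrac\sigma2x_s^2-4\sigma\phi x_s-\tfrac12\phi^2\big)\ge-E_0,\qquad E_0=\tfrac12n\phi^2(1+16\sigma)\le384n^3.\]
Now give $s$ height $4\phi$, give $g$ and $g'$ height $0$, and give every $v_i$ height $c\ge0$. The $v_i$ have total volume $2n$, so the objective is $-E_0+\sigma nc^2-(\delta-2n)c$. Since $\delta\ge4n$, the choice $c=1/\sigma$ allows $\Gamma=n/\sigma$. Apply \eqref{eq:ratio}.

\paragraph{The oracle \Joint.}
Take the unweighted path $v_0,\dots,v_n$ with $S=\{v_0\}$. Vectors in $P(y)$ are supported within one hop of $\supp y$, so $U_t\subseteq\{v_0,\dots,v_t\}$. Define $\omega>0$ by $\cosh\omega=1+\sigma$. Then $\omega\le\sqrt{2\sigma}$ and $2\sigma\le\sinh^2\omega\le3\sigma$. Let $\delta=(2/\sigma)\sinh\omega\sinh(n\omega)>1$. The stationarity equations are
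\begin{gather*}
(1+\sigma)x_{v_0}-x_{v_1}+1=\delta,\qquad(1+\sigma)x_{v_n}-x_{v_{n-1}}+1=0,\\
2(1+\sigma)x_{v_i}-x_{v_{i-1}}-x_{v_{i+1}}+2=0\qquad(0<i<n).
\end{gather*}
They are solved by the positive vector $x^\star_{v_i}=(2\cosh((n-i)\omega)-1)/\sigma$. If $x_{v_n}=0$, strong convexity gives $F(x)-F^\star\ge\frac\sigma2(x^\star_{v_n})^2=1/(2\sigma)$. By \eqref{eq:opt},
\[|F^\star|\le\tfrac12\delta x^\star_{v_0}\le\frac{\sinh\omega\,\sinh(2n\omega)}{\sigma^2}\le\frac{\sqrt{3\sigma}\,e^{2n\omega}}{2\sigma^2}.\]
Dividing the two estimates completes the proof. \qed

\section{Explored-Volume Bound (Theorem~\ref{thm:volume})}\label{app:volume}
We keep the notation of Appendix~\ref{app:main}. By induction, $x^{(t)}$, $\tilde x^{(t)}$ and $y^{(t+1)}$ are supported in $M_t$. Within iteration $t$, drop the superscript and write $M=M_{t-1}$ and $\lambda_0=\lambda_{2m}(y)$. Every level tested is at least $\lambda_0$. So all query points of the iteration are supported in $\{y>\lambda_0\}$, which has volume at most $2m$.

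\paragraph{The bisection terminates.}
Let $p=\nabla G^t((y-\lambda)_+)$ and $Y=\{y>\lambda\}\subseteq M$. By Lemma~\ref{lem:smooth}(iv),
\[q_t(\lambda)=\ip p{\one_M}\le\ip p{\one_Y}.\]
By Lemma~\ref{lem:smooth}(ii), the equality shows that $q_t$ is $\Lambda_t\vol(M)$-Lipschitz. For $\lambda>0$, the inequality gives
\[q_t(\lambda)\le\sqrt{\vol(Y)}\,\Lambda_t\|y\|_D\le\Lambda_t\|y\|_D^2/\lambda.\]
Suppose $q_t(\lambda_0)>2m$. Then $\lambda_1=\Lambda_t\|y\|_D^2/m$ exceeds $\lambda_0$, and $q_t(\lambda_1)\le m$. Bisect $[\lambda_0,\lambda_1]$, keeping $q_t>2m$ at the left end and $q_t\le m$ at the right end, and stop at a midpoint with value in $[m,2m]$. Every retained interval has length more than $m/(\Lambda_t\vol(M))$. So the number of midpoints tested is at most
\begin{equation}\label{eq:bis}
1+\log_2\big(\Lambda_t^2\|y\|_D^2\vol(M)/m^2\big).
\end{equation}

\paragraph{The rate is preserved.}
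It suffices to prove \eqref{eq:step} for an iteration that uses \eqref{eq:cap}. Let $\ell_t$ be the tangent of $G^t$ at $\bar y$, and define
\[
u_v=\begin{cases}\tilde x_v-\lambda,&v\in Y,\\(\tilde x_v-\lambda)_+,&v\in M\setminus Y,\\\tilde x_v,&v\notin M.\end{cases}
\]
Then $x=\Lev_m(u_+)$. Since $y\le\lambda$ on $M\setminus Y$ and $y=0$ outside $M$, we have $|u_v-\bar y_v|\le|\tilde x_v-y_v|$ for every $v$.

The vector $u-(\tilde x-\lambda\one)$ is zero on $Y$, nonnegative on $M\setminus Y$, and equal to $\lambda$ outside $M$. Lemma~\ref{lem:smooth}(iv) therefore gives $\ip pu\le\ip p{\tilde x}-\lambda q_t(\lambda)$. Hence
\[
G^t(x)\le G^t(u)\le\ell_t(\tilde x)-\lambda q_t(\lambda)+\tfrac{\Lambda_t}2\|\tilde x-y\|_D^2 .
\]
Moreover $0\le\tilde x-u_+\le\lambda\one$, so
\[Q(x)\le Q(u_+)\le Q(\tilde x)+\ip\Delta{\tilde x-u_+}\le Q(\tilde x)+\lambda m.\]
Add the two inequalities and use $q_t(\lambda)\ge m$. Expanding $\ell_t(\tilde x)$ as in Step~2 gives \eqref{eq:step}. Step~3 now applies unchanged, and yields \eqref{eq:final} and the error bound.

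\paragraph{The activated volume.}
Suppose $v\notin S$ first enters the activated set at time $t$. Then $z_v^{(t)}>0$, that is, $R_v^{(t)}>A_td_v$. For each $s\le t$ we have $v\notin M_{s-1}$. So $\bar y_v^{(s)}=0$, and $-p_v^{(s)}\ge0$ by Lemma~\ref{lem:smooth}(iv). Thus
\[
d_v<\sum_{s\le t}\frac{a_s}{A_t}\big(-p_v^{(s)}\big)\le\sum_{s\le T:\ v\notin M_{s-1}}\tau_s\big(-p_v^{(s)}\big).
\]
In every iteration $s$, the numbers $-p_v^{(s)}$ with $v\notin M_{s-1}$ are nonnegative and sum to at most $2m$. Also $p^{(1)}=0$ and $\tau_s=3/(s+2)$. Summing over $v$,
\[
\vol(M_T\setminus S)\le2m\sum_{s=2}^T\frac3{s+2}\le6m\ln\frac{T+2}3\le6m\ln T .
\]

\paragraph{The length of the bisection.}
By \eqref{eq:opt} and \eqref{eq:final}, $\|z^{(s)}\|_D^2=O(|F^\star|/\sigma^2)=O(\delta m/\sigma^3)$ for all $s$. Since $0\le x^{(s)}\le\tilde x^{(s)}$, induction gives $\|x^{(t)}\|_D,\|y^{(t)}\|_D\le\max_{s\le t}\|z^{(s)}\|_D$. Finally, $\Lambda_t=O(T^2)$ and $\vol(M)\le m(1+6\ln T)$. Substituting into \eqref{eq:bis} gives $O(\log(2\delta T/\sigma))$ tests per iteration. \qed

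\end{document}
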